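\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\Df}{\mathsf D}
\newcommand{\one}{\mathbf 1}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\nr}{nr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{Optimal Rates for Importance Sampling\\ with Estimated Proposal Distributions}
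\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study importance sampling with $n$ draws from a kernel density estimator (KDE) that has been fitted to $N$ independent or Markov chain samples. Aeckerle-Willems, Klebanov and Weissmann bounded the error of this method through the integrated absolute and squared errors of the KDE. We use pointwise bounds on its downward deviations instead. For bounded kernels, this improves all four rates in their main theorem under the same hypotheses.

We also determine optimal rates. Let the target density have tails of order at most $|x|^{-m}$, $m>d$, and second derivatives in $L^r(\R^d)$, $r\ge\max\{1,2d/(d+2)\}$. For bounded integrands, the variance per draw of a defensive KDE proposal exceeds that of exact sampling by $\mathcal O(N^{-\alpha})$, where $\alpha=2(m-d)/((d+2)m-d^2/r)$. No proposal learned from the sample has a better rate. The rate persists for chains with a spectral gap. Under geometric ergodicity alone, $N$ is replaced by $N/\log N$, and this loss is unavoidable.

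\smallskip\noindent\textbf{Keywords.} Importance sampling $\bullet$ defensive mixtures $\bullet$ kernel density estimation $\bullet$ minimax rates $\bullet$ geometric ergodicity

\smallskip\noindent\textbf{2020 Mathematics Subject Classification.} 65C05 $\bullet$ 62G07 $\bullet$ 62C20 $\bullet$ 65C40
\end{abstract}

\section{Introduction}

Many Bayesian computations reduce to evaluating
\[
\I(f):=\int_{\R^d}f(x)\,p(x)\rd x,
\]
where $p$ is the density of a distribution $P$ that is expensive to sample. Importance sampling (IS) draws from a more convenient density $q$ and corrects by the weights $p/q$. When the output $Z_1,\dots,Z_N$ of a pilot run is available, one can take for $q$ the KDE $\hat q_N$ of these points, or the defensive mixture
\begin{equation}\label{eq:mixture}
\hat q_{N,\delta}:=(1-\delta)\hat q_N+\delta\varphi
\end{equation}
with a heavy-tailed density $\varphi$. We ask how much accuracy is lost by using $n$ draws from such a proposal in place of $n$ exact draws from $P$.

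\citet[Theorem~6.1]{AKW} give the following bounds for stationary input with a spectral gap. With the proposal $\hat q_N$, the mean absolute error is $\mathcal O(n^{-1/2}+N^{-1/(d+4)})$. With the proposal \eqref{eq:mixture}, it is at most
\[
n^{-1/2}\big(\Var_P(f)^{1/2}+\mathcal O(N^{-1/(2d+8)})\big),
\]
which comes from a bound $\mathcal O(N^{-1/(d+4)})$ on the excess variance per draw. For non-stationary chains under drift and minorization conditions, $d+4$ is replaced by $2d+4$. Their analysis passes through the mean integrated absolute and squared errors (MIAE and MISE) of the KDE. These criteria charge every fluctuation of $\hat q_N$ around $p$, although moderate fluctuations affect the expected weight only to second order.

\paragraph{Contributions}
Write $N_*=N$ for chains with a spectral gap, stationary or not, and $N_*=N/\log N$ for general geometrically ergodic chains.
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
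\item \textbf{Pointwise bounds for KDEs.} Adding a constant of order $1/(N_*h^d)$ to a KDE with bandwidth $h$ cancels the effect of its randomness on the expected weight (Theorem~\ref{thm:kde}). We also show that the integrated variance is $\mathcal O(1/(Nh^d))$ under drift and minorization, which answers a question in \citet[Section~5]{AKW}.

\item \textbf{Faster rates under the same hypotheses.} Our only additional assumption is that the kernel is bounded. After retuning, the excess variance of \eqref{eq:mixture} is $\mathcal O(N_*^{-1/(d+3)})$. The non-defensive residual becomes $N_*^{-(m-d)/((d+2)m-d^2)}$, where $m$ is the tail exponent of $p$. This exponent exceeds $1/(d+4)$ throughout their range $m>2d$ and tends to $1/(d+2)$ as $m\to\infty$ (Theorem~\ref{thm:main}(a),(b)).

\item \textbf{Minimax rates.} On Sobolev classes with polynomial tails, an undersmoothed KDE with a suitably wide defensive component has excess variance $\mathcal O(N_*^{-\alpha})$, with $\alpha$ as in the abstract (Theorem~\ref{thm:main}(c)). As $m\to\infty$, $\alpha$ tends to $2/(d+2)$. We prove a matching lower bound for all proposals computed from $Z_1,\dots,Z_N$, including the logarithm in $N_*$. The non-defensive rate is sharp as well (Theorem~\ref{thm:lower}).
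\end{enumerate}

\paragraph{Outline}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:general} treats arbitrary random proposals, and Section~\ref{sec:kde} proves the KDE estimates. Section~\ref{sec:main} combines the two and states the lower bounds. The longer proofs are in Appendix~\ref{sec:proofs}.

\section{Related Work}\label{sec:related}

The closest work is \citet{AKW}, from which we take the two-stage framework and the three estimators. Its lower bound (Proposition~4.4 there) concerns the non-defensive KDE at fixed $N$, with a constant that is exponentially small in $N$.

Defensive mixtures are due to \citet{Hesterberg}; see also \citet{OwenZhou}. \citet{Zhang} and \citet{Neddermeyer} estimate the optimal proposal for one integrand nonparametrically. \citet{DelyonPortier} update a defensive KDE sequentially and prove a central limit theorem with the variance of exact sampling. These methods use evaluations of the target to fit the proposal, whereas our proposals see only the sample. \citet{BehMorio} develop defensive nonparametric proposals in high dimension; their analysis concerns a given proposal and not the learning step.

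Our inverse moment bound is a kernel and Markov chain analogue of the inequality $\E[(1+\mathrm{Bin}(N,\pi))^{-1}]\le1/((N+1)\pi)$. That inequality underlies the $\chi^2$ analysis of add-one estimators and Barron's histogram \citep{GLVM,Kamath}. A kernel estimate is also raised by a constant in the rejection sampler of \citet{Erraqabi}. The influence of tails on minimax rates in $L^p$ losses is studied by \citet{GL}.

For Markov chains, we use the operator approach to Laplace transforms \citep{Lezaud}. The idea of applying the numerical radius in this context is from \citet{FJS}. \citet{HuangLi} point out that it requires the complex numerical radius, which is the one we bound. Geometric ergodicity implies a spectral gap for reversible chains \citep{RR}, but not in general \citep{KM}. The chains in our lower bound make long deterministic excursions, a device also used by \citet{Haggstrom}. For stationary absolutely regular data, integrated variance bounds of the i.i.d.\ order are known \citep{Viennet}.

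\section{Setup and Notation}\label{sec:setup}

The target $P$ has a density $p>0$ on $\R^d$. We write $\|\cdot\|_r$ for Lebesgue norms, $\|\cdot\|_{P,a}$ for the norm of $L^a(P)$, and $Pg=\int g\rd P$. Further, $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and $B_R$ is the centered ball of radius $R$.

Given a jointly measurable random density $\hat q$, let $X_1,\dots,X_n$ be conditionally i.i.d.\ with density $\hat q$, and put $\hat\rho=p/\hat q$. The standard, self-normalized and clipped estimators are
\[
\I_n(f)=\frac1n\sum_{i=1}^n\hat\rho(X_i)f(X_i),\qquad
\I_n^{\rm SN}(f)=\frac{\I_n(f)}{\I_n(1)},\qquad
\I_n^{{\rm SN},\tau}(f)=\frac{\I_n(f)}{\max\{\tau,\I_n(1)\}}.
\]
Here $\tau\in(0,1)$ is the clipping level relative to the normalizing constant. If $\hat q>0$ and $f\in L^2(P)$, then $\I_n(f)$ is conditionally unbiased, and hence
\begin{equation}\label{eq:excess}
n\,\E\big[(\I_n(f)-\I(f))^2\big]=\Var_P(f)+\cE(f),\qquad
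\cE(f):=\int(\E\hat\rho-1)f^2p.
\end{equation}
We call $\cE(f)$ the \emph{excess variance}. In particular, $\cE(1)\ge0$ is the expected $\chi^2$-divergence of $P$ from the proposal.

For $h>0$, let $K_h=h^{-d}K(\cdot/h)$, $p_h=K_h*p$ and $\hat q_N=N^{-1}\sum_{k=1}^NK_h(\cdot-Z_k)$.

\begin{assumption}[Kernel]\label{ass:K}
$K$ is a bounded probability density with mean zero and $M_2:=\int|u|^2K(u)\rd u<\infty$.
\end{assumption}

\begin{assumption}[Auxiliary sample]\label{ass:Z}
$(Z_k)_{k\ge1}$ is a Markov chain with kernel $T$ and invariant law $P$. There are $M\ge1$ and $\vartheta\in(0,1)$ with $\TV(\mathcal L(Z_k),P)\le M\vartheta^k$ for all $k$. In addition, one of the following holds.
\begin{itemize}[leftmargin=3em]
\item[(S)] For some $\ell\in\mathbb N$ and $\gamma\in(0,1]$, all real $v\in L^2(P)$ satisfy $P(v\,T^\ell v)\le P(v^2)-\gamma\Var_P(v)$. In this case $N_*:=N$.
\item[(G)] $\E\TV(T^k(Z_j,\cdot),P)\le M\vartheta^k$ for all $j,k\ge1$. In this case $N_*:=N/\log N$.
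\end{itemize}
\end{assumption}

\begin{remark}[Relation to the earlier assumptions]\label{rem:assumptions}
Case (S) contains Assumption~5.4 of \citet{AKW}. For i.i.d.\ data and reversible chains with a spectral gap, take $\ell=1$. A positive pseudo spectral gap means that some $T^\ell$ has norm less than one on centered functions, which also gives (S).

Case (G) contains their drift and minorization setting (Assumption~5.7 there). Indeed, an irreducible aperiodic chain with $TV\le\lambda V+b\one_J$, where $V\ge1$, $\lambda<1$ and $J$ is small, satisfies $\TV(T^k(x,\cdot),P)\le CV(x)\vartheta^k$ \citep[Theorem~15.0.1]{MT}. Moreover, $\E V(Z_j)\le\E V(Z_1)+b/(1-\lambda)$ by induction. Their kernel moment condition is not needed. If such a chain is reversible, it has a spectral gap \citep{RR}, so (S) applies even without stationarity.
\end{remark}

For $r\in[1,\infty]$, $m>d$ and $L>0$, let $\Sigma(r,m,L)$ be the class of positive probability densities with
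\[
\|D^2p\|_r\le L,\qquad p(x)\le L(1+|x|)^{-m},
\]
where $D^2p$ is the weak Hessian. Unless stated otherwise, the constants $c,C$ and the meaning of ``large $N$'' depend only on $d,K,r,m,L$ and the constants in Assumption~\ref{ass:Z}. They never depend on $n$.

\section{One-sided bounds for IS with random proposals}\label{sec:general}

Weights are large only where the proposal falls below the target. We therefore measure a random density $\hat q$ by its \emph{deficit}
\[
\Df[\hat q](x):=\frac{\E\big[(p(x)-\hat q(x))_+^2\big]}{p(x)}.
\]

\subsection{Standard and defensive importance sampling}

Part (a) below uses the truncation argument of \citet{CD}.

\begin{theorem}[Error bounds in terms of the deficit]\label{thm:general}
Let $\hat q_0$ be a random density.
\begin{enumerate}[label=(\alph*)]
\item If $\hat q=\hat q_0$, $a\in[2,\infty]$ and $f\in L^a(P)$, then
\[
\E|\I_n(f)-\I(f)|\le\sqrt{2/n}\,\|f\|_{P,2}+2\|f\|_{P,a}\big(4\|\Df[\hat q_0]\|_1\big)^{1-1/a}.
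\]
\item If $\hat q=(1-\delta)\hat q_0+\delta\varphi$ for a density $\varphi>0$ and $0<\delta\le1/2$, then for $f\in L^2(P)$,
\[
\cE(f)\le2\delta\int f^2(p+\varphi)+\frac4\delta\,\|f^2p/\varphi\|_2\,\|\Df[\hat q_0]\|_2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $G=\{\hat q\ge p/2\}$ and condition on $\hat q$. Then $\I_n(f\one_G)$ has mean $\I(f\one_G)$ and variance at most $2\|f\|_{P,2}^2/n$. Both $|\I(f\one_{G^c})|$ and the mean of $|\I_n(f\one_{G^c})|$ are at most $\|f\|_{P,a}P(G^c)^{1-1/a}$. On $G^c$ we have $p\le4(p-\hat q)_+^2/p$, so $\E P(G^c)\le4\|\Df[\hat q_0]\|_1$. Jensen's inequality gives the claim.

(b) Put $t=\delta\varphi$, $y=\hat q_0+t$ and $z=(p-\hat q_0)_+$. If $y\ge p$, then $p^2/y\le p$. Otherwise $p^2/y=p+(p-y)+(p-y)^2/y\le p+z+z^2/t$. In both cases $p^2/y\le p+t+2z^2/t$. Since $\hat q\ge(1-\delta)y$ and $(1-\delta)^{-1}\le1+2\delta\le2$,
\[
p^2/\hat q-p\le2\delta(p+\varphi)+4z^2/(\delta\varphi).
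\]
Take expectations, integrate against $f^2$, and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Self-normalized importance sampling}

Centering the integrand makes the cost of self-normalization a higher-order term.

\begin{theorem}[Self-normalized estimators]\label{thm:sn}
Let $\hat q>0$, $f\in L^2(P)$ and $\bar f=f-\I(f)$. Put $S^2=\Var_P(f)+\cE(\bar f)$, $\chi^2=\cE(1)$, $\mu_4=(\E\int\bar f^4\hat q)^{1/4}$ and $\mu_\infty=\|\bar f\|_\infty$. Then, for $a\in\{4,\infty\}$,
\begin{align*}
\E|\I_n^{{\rm SN},\tau}(f)-\I(f)|&\le\frac S{\sqrt n}+\frac{S\chi}{\tau n}+\frac{|\I(f)|\chi^2}{4\tau(1-\tau)n},\\
\E|\I_n^{\rm SN}(f)-\I(f)|&\le\frac S{\sqrt n}+\frac{2S\chi}n+\mu_a\,n^{1/a}\Big(\frac{4\chi^2}n\Big)^{1-1/a}.
\end{align*}
\end{theorem}

\begin{proof}
Let $Y=\I_n(\bar f)$ and $W=\I_n(1)$. By \eqref{eq:excess}, $\E Y^2=S^2/n$ and $\E(W-1)^2=\chi^2/n$. The error of the clipped estimator equals $(Y-\I(f)(\tau-W)_+)/\max\{\tau,W\}$. The first bound follows from the Cauchy--Schwarz inequality and
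\[
\frac1{\max\{\tau,W\}}\le1+\frac{|W-1|}\tau,\qquad(\tau-W)_+\le\frac{(W-1)^2}{4(1-\tau)}.
\]
The error of the unclipped estimator is $Y/W$. On $\{W\ge1/2\}$, its modulus is at most $|Y|(1+2|W-1|)$. The complementary event has probability at most $4\chi^2/n$, and there we use $|Y/W|\le\max_i|\bar f(X_i)|$. This maximum has $L^a$-norm at most $n^{1/a}\mu_a$, so H\"older's inequality finishes the proof.
\end{proof}

\section{Pointwise bounds for KDE with i.i.d.\ and Markov chain input}\label{sec:kde}

\subsection{Downward deviations and inverse moments}

We begin with a Laplace transform bound that is valid on the whole half-line.

\begin{lemma}\label{lem:laplace}
Let $(Z'_j)$ be a stationary Markov chain with marginal $P$ whose kernel $T'$ satisfies the inequality in (S) with $\ell=1$. If $0\le g\le B$, then for all $\lambda>0$ and $k\in\mathbb N$,
\[
\E\exp\Big(-\lambda\sum_{j=1}^kg(Z'_j)\Big)\le e^{-k\zeta},\qquad\zeta:=\frac{\lambda\,Pg}{1+2B\lambda/\gamma}.
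\]
\end{lemma}

\begin{proof}
Work in the complex space $L^2(P)$. Let $D$ be multiplication by $e^{-\lambda g/2}$ and let $A=DT'D$. The expectation equals $\langle D1,A^{k-1}D1\rangle$. The numerical radius $\nr(A)=\sup_{\|u\|=1}|\langle u,Au\rangle|$ of an operator on a complex Hilbert space satisfies Berger's inequality $\nr(A^j)\le\nr(A)^j$ \citep{Pearcy}. Also, $e^{-y}\le1-y/(1+y)$ gives $\|D1\|^2\le1-\lambda Pg/(1+\lambda B)\le e^{-\zeta}$. It remains to prove $\nr(A)\le e^{-\zeta}$.

Since $A$ has a nonnegative kernel, $|\langle u,Au\rangle|\le\langle|u|,A|u|\rangle$. We may therefore take $u\ge0$ with $\|u\|=1$. For $v=Du/\|Du\|$, the gap inequality and Jensen's inequality give
\[
\langle u,Au\rangle=\frac{P(v\,T'v)}{P(e^{\lambda g}v^2)}\le\exp\big(-\gamma\Var_P(v)-\lambda P(gv^2)\big).
\]
As $0\le Pv\le1$, we have $\|v-1\|^2=2-2Pv\le2\Var_P(v)$. By the triangle and Cauchy--Schwarz inequalities,
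\[
Pg\le\Big(\sqrt{P(gv^2)}+\sqrt{2B\Var_P(v)}\Big)^2\le\big(\lambda P(gv^2)+\gamma\Var_P(v)\big)\Big(\frac1\lambda+\frac{2B}\gamma\Big).
\]
Hence $\langle u,Au\rangle\le e^{-\zeta}$.
\end{proof}

The next theorem requires neither smoothness nor a tail condition.

\begin{theorem}[Pointwise KDE bounds]\label{thm:kde}
Under Assumptions~\ref{ass:K} and~\ref{ass:Z}, there is a constant $c_0$ such that, with
\[
s:=\frac{c_0}{N_*h^d},\qquad\eta:=\frac{c_0\log N}N,
\]
the following hold for large $N$, all $h>0$ and all $x\in\R^d$.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Inverse moment:} for every $t>s$,
\[
\E\frac1{\hat q_N(x)+t}\le\frac1{(1-\eta)p_h(x)+t-s}.
\]
\item \textbf{Deficit:} $\Df[\hat q_N](x)\le4\big[(p(x)-p_h(x))_++\eta\,p(x)+\min\{p(x),s\}\big]$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1 (Thinning).} Let $g=K_h(x-\cdot)$ and $B=\|K\|_\infty h^{-d}$. Let $k_0=\mathcal O(\log N)$ be the least integer with $M\vartheta^{k_0}\le N^{-3}$. In case (S), let $(Z'_j)$ be stationary with kernel $T^\ell$. In case (G), set $\ell=k_0$ and $\gamma=1$, and let $(Z'_j)$ be i.i.d.\ from $P$. Put $N'=\lfloor(N-k_0)/\ell\rfloor$.

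For each $i=1,\dots,\ell$, the law of $(Z_{k_0+i+j\ell})_{j=0}^{N'-1}$ is within $N^{-2}$ of that of $(Z'_j)_{j=1}^{N'}$ in total variation. In case (S), only the initial laws differ. In case (G), replace the coordinates by independent draws from $P$ one at a time, starting from the last; each replacement costs at most $M\vartheta^{k_0}$. Define the $[0,B]$-valued variables
\[
Y_i=\frac\ell N\sum_{j=0}^{N'-1}g(Z_{k_0+i+j\ell}),\qquad Y=\frac\ell N\sum_{j=1}^{N'}g(Z'_j).
\]
Since $\hat q_N(x)\ge\ell^{-1}\sum_iY_i$, every convex non-increasing $\psi$ on $[0,B]$ satisfies
\begin{equation}\label{eq:compare}
\E\psi(\hat q_N(x))\le\frac1\ell\sum_i\E\psi(Y_i)\le\E\psi(Y)+N^{-2}(\psi(0)-\psi(B)).
\end{equation}
Let $\mu=\E Y=(\ell N'/N)p_h(x)$ and $s_0=2B\ell/(\gamma N)\ge2B/N$. Lemma~\ref{lem:laplace} gives
\begin{equation}\label{eq:laplace}
\E e^{-\lambda Y}\le\exp\Big(-\frac{\lambda\mu}{1+s_0\lambda}\Big),\qquad\lambda\ge0.
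\end{equation}
Choose $c_0$ so that $3s_0\le s$ and $(k_0+\ell)/N\le\eta$. Then $\mu\ge(1-\eta)p_h(x)$.

\emph{Step 2 (Proof of (a)).} Put $F(\lambda)=\exp(-\lambda t-\lambda\mu/(1+s_0\lambda))$. Since $t>2s_0$,
\[
-\frac{\mathrm d}{\mathrm d\lambda}\big[(1+s_0\lambda)^2F\big]
=\big[\mu+(1+s_0\lambda)\big((1+s_0\lambda)t-2s_0\big)\big]F\ge(\mu+t-2s_0)F.
\]
Integrating over $(0,\infty)$ and using \eqref{eq:laplace}, we obtain
\[
\E\frac1{Y+t}\le\int_0^\infty F(\lambda)\rd\lambda\le\frac1{\mu+t-2s_0}.
\]
Apply \eqref{eq:compare} to $\psi(y)=1/(y+t)$. As $(B+t)/t\le2N$ and $\mu\le B$, the remainder is
\[
\frac B{N^2t(B+t)}\le\frac{s_0}{(B+t)^2}\le\frac1{\mu+t-3s_0}-\frac1{\mu+t-2s_0}.
\]
This proves (a).

\emph{Step 3 (Proof of (b)).} We omit the argument $x$ and put $y=\min\{p,\mu\}$. By \eqref{eq:laplace}, $\E e^{\lambda(y-Y)}\le e^{\lambda^2s_0y}$. Hence $\bP(y-Y\ge z)\le e^{-z^2/(4s_0y)}$ for $z>0$, and $\E(y-Y)_+^2\le4s_0y$. Now \eqref{eq:compare} yields $\E(y-\hat q_N)_+^2\le4s_0y+y^2/N^2\le2sy$. This expectation is also at most $y^2$, so
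\[
\E(p-\hat q_N)_+^2\le2(p-\mu)_+^2+2\min\{y^2,2sy\}\le2p(p-\mu)_++4p\min\{p,s\}.
\]
Finally, $(p-\mu)_+\le(p-p_h)_++\eta p$.
\end{proof}

\subsection{Smoothing bias and integrated variance}

Theorem~\ref{thm:kde}(a) reduces the analysis to the deterministic weight $p/(p_h+u)$ with a constant $u>0$. We control it as follows. Put $r_d:=\max\{1,2d/(d+2)\}$, so that $r_d<2$.

\begin{proposition}[Bias bounds]\label{prop:bias}
Let Assumption~\ref{ass:K} hold and let $D^2p\in L^r(\R^d)$, $r\in[1,\infty]$. Then
\begin{equation}\label{eq:bias}
\|p-p_h\|_r\le\tfrac12M_2h^2\|D^2p\|_r.
\end{equation}
Suppose further that $r_d\le r<\infty$ and, if $r<2$, that $K$ is bounded away from zero near the origin. Then for all $h,u>0$,
\begin{equation}\label{eq:relbias}
\int p\,\Big(\frac p{p_h+u}-1\Big)_+\le C(d,r,K)\,u^{1-r}h^{2r}\|D^2p\|_r^r.
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{sec:proofs}.
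\end{proof}

\citet[Section~5]{AKW} obtain an integrated variance of order $1/(Nh^{2d})$ for non-stationary chains and ask whether $1/(Nh^d)$ is possible. It is, and no logarithm appears.

\begin{proposition}[Integrated variance]\label{prop:mise}
In case (G), for every probability density $K\in L^2(\R^d)$,
\[
\E\|\hat q_N-p_h\|_2^2\le\frac{8M\|K\|_2^2}{(1-\vartheta)Nh^d}.
\]
\end{proposition}

\begin{proof}
The elements $\Phi_k=K_h(\cdot-Z_k)-p_h$ of $L^2(\R^d)$ have norm at most $2\|K_h\|_2$. For $j<k$, Minkowski's inequality gives $\|\E[\Phi_k\mid Z_j]\|_2\le2\|K_h\|_2\TV(T^{k-j}(Z_j,\cdot),P)$. Thus $\E\langle\Phi_j,\Phi_k\rangle\le4M\vartheta^{|k-j|}\|K_h\|_2^2$ for all $j,k$. Sum over $j,k$ and divide by $N^2$.
\end{proof}

\section{Optimal rates for importance sampling with KDE proposals}\label{sec:main}

For the class $\Sigma(r,m,L)$, define
\begin{equation}\label{eq:tuning}
\alpha:=\frac{2(m-d)}{(d+2)m-d^2/r},\qquad\eps_N:=N_*^{-\alpha},\qquad R:=\eps_N^{-1/(m-d)},\qquad h_N:=R^{-(m-d/r)/2}.
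\end{equation}
Then $0<\alpha<2/(d+2)$ and
\begin{equation}\label{eq:relations}
\frac1{N_*h_N^d}=R^{-m},\qquad h_N^2=R^{d/r-m},\qquad\eps_N=R^{d-m}.
\end{equation}

\subsection{Upper bounds}

\begin{theorem}[Rates for KDE proposals]\label{thm:main}
Let Assumptions~\ref{ass:K} and~\ref{ass:Z} hold. The following are true for large $N$ and all $n$.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Non-defensive KDE.} Let $p\in\Sigma(r,m,L)$, $h=h_N$ and $\hat q=\hat q_N$. For $a\in[2,\infty]$ and $f\in L^a(P)$,
\[
\E|\I_n(f)-\I(f)|\le\sqrt{2/n}\,\|f\|_{P,2}+C\|f\|_{P,a}\,\eps_N^{1-1/a}.
\]
\item \textbf{Fixed defensive component.} Let $p\in W^{2,2}(\R^d)$ and $f\in L^2(P)$. Let $\varphi>0$ be a density with $(1+f^2)p/\varphi\in L^2(\R^d)$ and $\int f^2\varphi<\infty$. If $\hat q=\hat q_{N,\delta}$ with $h\asymp\delta\asymp N_*^{-1/(d+3)}$, then
\[
\cE(f)\le C_{p,f,\varphi}\,N_*^{-1/(d+3)}.
\]
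\item \textbf{Wide defensive component.} Let $p\in\Sigma(r,m,L)$ with $r\ge r_d$, and let $h=h_N$. If $r<2$, let $K$ be bounded away from zero near the origin. There is a constant $\Gamma$ such that, if $\delta\le1/2$ and the density $\varphi$ satisfy
\begin{equation}\label{eq:floor}
\delta\varphi(x)\ge\Gamma(R+|x|)^{-m},\qquad x\in\R^d,
\end{equation}
then $\hat q=\hat q_{N,\delta}$ satisfies, for all $f\in L^2(P)$,
\[
\cE(f)\le6\delta\|f\|_{P,2}^2+C\eps_N\|f\one_{B_R}\|_\infty^2.
\]
For $r=\infty$, the second term can be dropped. Condition \eqref{eq:floor} holds for
\begin{equation}\label{eq:choice}
\varphi(x)\propto(R+|x|)^{-m},\qquad\delta=\Gamma\eps_N\int(1+|x|)^{-m}\rd x.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:relations}, $s=c_0R^{-m}$. Moreover $P(B_R^c)\le C\eps_N$ and $\eta\le C\eps_N$. Apply Theorem~\ref{thm:kde}(b), H\"older's inequality and \eqref{eq:bias} on $B_R$, and use $\Df[\hat q_N]\le p$ outside. This gives
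\[
\|\Df[\hat q_N]\|_1\le C\big(R^{d-d/r}h_N^2+\eta+sR^d\big)+P(B_R^c)\le C\eps_N.
\]
The claim follows from Theorem~\ref{thm:general}(a).

(b) H\"older's inequality gives $\int p^{2/3}\le(\int p^2/\varphi^2)^{1/3}(\int\varphi)^{2/3}<\infty$. Since $\min\{p,s\}^2\le p^{2/3}s^{4/3}$, Theorem~\ref{thm:kde}(b) and \eqref{eq:bias} imply
\[
\|\Df[\hat q_N]\|_2=\mathcal O(h^2+\eta+s^{2/3})=\mathcal O\big(N_*^{-2/(d+3)}\big).
\]
The claim follows from Theorem~\ref{thm:general}(b).

(c) Let $u=(1+M_2L)R^{-m}$ and $\Gamma=2^m(c_0+1+M_2L+L)$. Integrating \eqref{eq:floor} shows $\delta\ge c\eps_N$, so $\delta\ge\eta$ for large $N$. Outside $B_R$, \eqref{eq:floor} gives $\delta\varphi\ge L|x|^{-m}\ge p$, and hence $\hat\rho\le1$. On $B_R$ it gives $\delta\varphi\ge s+u$, so $\hat q\ge(1-\delta)(\hat q_N+s+u)$. By Theorem~\ref{thm:kde}(a),
\[
\E\hat\rho\le\frac1{(1-\delta)^2}\,\frac p{p_h+u}\qquad\text{on }B_R.
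\]
Since $(1-\delta)^{-2}\le1+6\delta\le4$, we have on all of $\R^d$
\[
\E\hat\rho-1\le6\delta+4\Big(\frac p{p_h+u}-1\Big)_+\one_{B_R}.
\]
Integrate against $f^2p$. For $r=\infty$, the last term vanishes almost everywhere by \eqref{eq:bias}. For $r<\infty$, use \eqref{eq:relbias} and $u^{1-r}h_N^{2r}\le R^{m(r-1)}R^{d-mr}=\eps_N$. The statement about \eqref{eq:choice} follows by scaling.
\end{proof}

\begin{corollary}[Errors of the three estimators]\label{cor:three}
Put $e_N=N_*^{-1/(d+3)}$ in the setting of Theorem~\ref{thm:main}(b). In the setting of (c), use \eqref{eq:choice}, let $f$ be bounded (or $f\in L^2(P)$ if $r=\infty$), and put $e_N=\eps_N$. Then each $\I_n^*\in\{\I_n,\I_n^{\rm SN},\I_n^{{\rm SN},\tau}\}$ satisfies
\[
\E|\I_n^*(f)-\I(f)|\le\frac1{\sqrt n}\Big[\big(\Var_P(f)+\mathcal O(e_N)\big)^{1/2}+\mathcal O\big(\sqrt{e_N/n}\big)\Big],
\]
with constants independent of $N$ and $n$. For $\I_n^{\rm SN}$ with unbounded $f$, we require $\sup_N\E\int f^4\hat q<\infty$ and add $\mathcal O(e_N^{3/4})$ inside the bracket.
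\end{corollary}

\begin{proof}
The hypotheses on $f$ also hold for $\bar f$ and for $1$. Insert the resulting bounds on $\cE(f)$, $\cE(\bar f)$ and $\cE(1)$ into \eqref{eq:excess} and Theorem~\ref{thm:sn}.
\end{proof}

\citet{AKW} assume $p\in W^{2,1}\cap W^{2,2}$, so that $D^2p\in L^r$ for all $r\in[1,2]$. For bounded $K$, their non-defensive statements thus fall under Theorem~\ref{thm:main}(a) with $r=1$, $a=2$ and $m>2d$. The integrability conditions in (b) are those of their Assumption~4.5. Table~\ref{tab:rates} compares the rates.

\begin{table}[ht]
\centering
\caption{Comparison with Theorem~6.1 of \citet{AKW}. Their defensive remainders are stated as the square roots of the excess variances shown here. The last row concerns $r\in[r_d,2]$ and bounded $f$.}\label{tab:rates}
\medskip\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\toprule
&Earlier, spectral gap&Earlier, drift&Theorem~\ref{thm:main}\\
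\midrule
Non-defensive residual&$N^{-1/(d+4)}$&$N^{-1/(2d+4)}$&$N_*^{-(m-d)/((d+2)m-d^2)}$\\
Excess variance, fixed $\varphi$&$N^{-1/(d+4)}$&$N^{-1/(2d+4)}$&$N_*^{-1/(d+3)}$\\
Excess variance, tail $m>2d$&$N^{-1/(d+4)}$&$N^{-1/(2d+4)}$&$N_*^{-2(m-d)/((d+2)m-d^2/r)}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Light tails]
A fixed $\varphi$ loses little if $p$ has light tails. Suppose that $D^2p\in L^2$, that $p$ is bounded and decays faster than any power, and that $|f|\le C(1+|x|)^j$. Let $\varphi\ge c(1+|x|)^{-k}$, as for a Cauchy density. For $r=2$ and any $m>k$, \eqref{eq:floor} holds with $\delta=\Gamma R^{k-m}/c$. Hence $\cE(f)\le C'(R^{k-m}+R^{2j+d-m})$. Taking $m$ large gives $\mathcal O(N^{-2/(d+2)+\iota})$ for any prescribed $\iota>0$. For $d=1$, the exponent is thus arbitrarily close to $2/3$, compared with the earlier $1/5$ and $1/6$.
\end{remark}

\subsection{Lower bounds}

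We consider two models. In the first, $p\in\Sigma(r,m,L)$, the $Z_k$ are i.i.d.\ from $P$, and $N_*=N$. In the second, $p\in\Sigma(r,m,L)$, the $Z_k$ form a stationary chain satisfying (G) with $M=2$ and $\vartheta=3/4$, and $N_*=N/\log N$. A \emph{proposal rule} is any measurable map from $(Z_1,\dots,Z_N)$ to a positive density. It may depend on the model and on $N$, but it does not evaluate $p$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $r\in[1,\infty]$, $m>d$ and $L\ge L_0(d,m)$. In either model, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For large $N$ and every proposal rule, there is an instance of the model such that $\cE(f)\ge c\,\eps_N$ for all $f$ with $|f|\equiv1$, and
\[
\E|\I_n(1)-1|\ge c\min\big\{\eps_N,\sqrt{\eps_N/n}\big\}\qquad\text{for all }n.
\]
\item Let $K$ satisfy Assumption~\ref{ass:K} and $\int|u|^{m-d}K(u)\rd u<\infty$. For every $C_0\ge1$, there are $c>0$ and $N_0$ with the following property. For each $N\ge N_0$, there are an instance, a nonzero indicator function $f$ and an $n$ such that the non-defensive KDE with any bandwidth in $(0,1]$ satisfies
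\[
\E|\I_n(f)-\I(f)|\ge C_0n^{-1/2}\|f\|_{P,2}+c\,\|f\|_{P,a}\,\eps_N^{1-1/a},\qquad a\in[2,\infty].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

Theorems~\ref{thm:main}(c) and~\ref{thm:lower}(a) together determine the minimax rate.

\begin{corollary}[Minimax excess variance]
For $r\ge r_d$, $m>d$ and $L\ge L_0(d,m)$,
\[
\inf_{\text{rules}}\ \sup_{\text{instances}}\ \sup_{|f|\le1}\cE(f)\asymp
\begin{cases}
N^{-\alpha}&\text{in the i.i.d.\ model},\\
(N/\log N)^{-\alpha}&\text{in the geometrically ergodic model}.
\end{cases}
\]
The defensive Gaussian KDE with \eqref{eq:tuning} and \eqref{eq:choice} attains these rates. For $r=\infty$, the same holds with the supremum over $\|f\|_{P,2}\le1$.
\end{corollary}

\begin{remark}[Scope of the optimality statements]
The chains in the proof satisfy drift and minorization conditions with constants independent of $N$. These conditions therefore cost a logarithm in IS, although by Proposition~\ref{prop:mise} they cost only a constant in the MISE bound.

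For $r=1$, the densities in the proof lie in a fixed ball of $W^{2,1}\cap W^{2,2}$. On such balls with tail exponent $m$, Theorem~\ref{thm:main}(a) is therefore sharp in every dimension, and (c) is minimax for $d\le2$. For $d\ge3$, the minimax exponent on this intersection lies between the values of $\alpha$ at $r=r_d$ and $r=1$, and we do not determine it. We also make no optimality claim for Theorem~\ref{thm:main}(b).
\end{remark}

\appendix
\section{Omitted Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
The bound \eqref{eq:bias} is classical. For a mollification of $p$, Taylor's formula and the vanishing mean of $K$ give
\[
p_h(x)-p(x)=h^2\int K(z)\int_0^1(1-t)\,z^\top D^2p(x-thz)\,z\rd t\rd z,
\]
and Minkowski's inequality yields \eqref{eq:bias}. Mollification does not increase $\|D^2p\|_r$ and converges in $L^1$, so the bound passes to the limit.

For \eqref{eq:relbias}, put $b=p-p_h$. The integrand equals $p\,(b-u)_+/(p_h+u)$. If $r\ge2$, it is at most $(b+b^2/u)\one_{\{b>u\}}\le2u^{1-r}|b|^r$, and \eqref{eq:bias} suffices.

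Now let $r_d\le r<2$ and $r'=r/(r-1)$. Tile $\R^d$ by cubes $Q$ whose side is a small fixed multiple of $h$, and write $\langle\cdot\rangle_Q$ for the average over $Q$. The lower bound on $K$ gives a constant $\kappa>0$ with $p_h\ge\kappa\langle p\rangle_Q$ on $Q$. Let $\pi_Q$ be the $L^2(Q)$-projection of $p$ onto the affine functions. As $p\ge0$, we have $|\pi_Q|\le C_1\langle p\rangle_Q$ on $Q$, with $C_1=C_1(d)$.

On a cube, $W^{2,r}$ embeds into $L^{r'}$ \citep[Theorem~4.12]{AF}. Indeed, $r\ge r_d$ gives $1/r'\ge1/r-2/d$, and the endpoint $r=1$ occurs only for $d\le2$, where $W^{2,1}\subset L^\infty$. Two applications of Poincar\'e's inequality and scaling therefore give
\begin{equation}\label{eq:sobolev}
\langle|p-\pi_Q|^{r'}\rangle_Q^{1/r'}\le Ch^2\langle|D^2p|^r\rangle_Q^{1/r},
\end{equation}
with the essential supremum on the left if $r=1$.

Let $E=\{p>(2C_1/\kappa)(p_h+u)\}$. Off $E$, the integrand is at most $(2C_1/\kappa)u^{1-r}|b|^r$, which is again handled by \eqref{eq:bias}. On $E\cap Q$ we have $p\ge2|\pi_Q|$, and hence $p\le2|p-\pi_Q|$. Also $p_h+u\ge(\kappa\langle p\rangle_Q)^{2-r}u^{r-1}$ on $Q$. H\"older's inequality with exponents $1/(2-r)$ and $1/(r-1)$, followed by \eqref{eq:sobolev}, gives
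\[
\int_{E\cap Q}\frac{p^2}{p_h+u}
\le\frac{2^r|Q|\,\langle p^{2-r}|p-\pi_Q|^r\rangle_Q}{(\kappa\langle p\rangle_Q)^{2-r}u^{r-1}}
\le Cu^{1-r}h^{2r}\int_Q|D^2p|^r.
\]
Summing over $Q$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both parts use one family of instances, which depends on a fixed number $\Lambda\ge8$. In this proof, ``large $N$'' and the constants in $\asymp$ may depend on $\Lambda$. Write $h=h_N$. Let $H=1$ in the i.i.d.\ model and $H=\lfloor(\alpha/2)\log_2N\rfloor$ in the Markov model. Put $b=H/(\Lambda N)$, so that $b\le1/N_*$ and $b\asymp1/N_*$.

\emph{Step 1 (Densities).} Let $Q_1,\dots,Q_J$ be the cubes $x_j+[0,h]^d$, $x_j\in\Lambda h\mathbb Z^d$, that lie in $\{R\le|x|\le2R\}$, and let $A$ be their union. Then $J\asymp(R/h)^d$, and $Jb\asymp\eps_N$ by \eqref{eq:relations}. Fix smooth densities $\psi_0,\psi_1$ with disjoint supports in $(0,1)^d$, and let $p_0$ be the standard normal density. For $\omega\in\{0,1\}^J$, define
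\[
p_\omega(x)=(1-Jb)p_0(x)+\frac b{h^d}\sum_{j=1}^J\psi_{\omega_j}\Big(\frac{x-x_j}h\Big).
\]
Since $bh^{-d}\le R^{-m}$, the second term is at most $C_dR^{-m}$, and its Hessian has $L^r$-norm at most $C_dR^{-m}h^{-2}R^{d/r}=C_d$. Thus $p_\omega\in\Sigma(r,m,L_0)$, with $L_0$ depending only on $d$ and $m$. The masses $P_\omega(Q_j)$ do not depend on $\omega$. For large $N$ they lie in $[b,2b]$, because $p_0\le e^{-R^2/2}$ on $A$. Consequently
\[
w:=P_\omega(A)\in[Jb,2Jb],\qquad w\asymp\eps_N.
\]

\emph{Step 2 (Chains).} Cut $Q_j$ along the first coordinate into slabs $Q_{j,1},\dots,Q_{j,H}$ of equal $P_\omega$-mass. Let $G=A^c\cup\bigcup_jQ_{j,H}$, and let $\nu$ be $P_\omega$ conditioned on $A^c\cup\bigcup_jQ_{j,1}$. Define
\[
T(x,\cdot)=\nu\quad(x\in G),\qquad T(x,\cdot)=P_\omega(\cdot\mid Q_{j,i+1})\quad(x\in Q_{j,i},\ i<H).
\]
Both $G$ and the set on which $\nu$ is conditioned have mass $1-w+w/H$, so $P_\omega$ is invariant. Start the chain from $P_\omega$. For $H=1$ it is an i.i.d.\ sequence.

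In the Markov model, let $V=2^{H-i}$ on $Q_{j,i}$ and $V=1$ on $A^c$, so that $G=\{V=1\}$. Since $2^Hw\le N^{\alpha/2}w\to0$, both $P_\omega V$ and $\nu V$ are at most $3/2$ for large $N$. Hence $TV=V/2$ off $G$ and $TV\le3/2$ on the atom $G$. This gives drift and minorization with fixed constants.

To verify (G), run two copies from $x$ and $y$ independently until both are in $G$, and merge them at the next step. The function $U(x,y)=V(x)+V(y)-1\ge1$ satisfies $(T\otimes T)U\le\frac34U$ off $G\times G$. Indeed, if $x\in G$ and $y\notin G$, the left side is at most $\frac12+\frac12V(y)\le\frac34V(y)$. If neither point is in $G$, it is at most $U/2$. Therefore
\[
\TV(T^k(x,\cdot),T^k(y,\cdot))\le(3/4)^kU(x,y).
\]
Integrating against $P_\omega\otimes P_\omega$ gives (G) with $M=2$ and $\vartheta=3/4$.

Let $E_j$ be the event that none of $Z_1,\dots,Z_N$ lies in $Q_j$. A first visit to $Q_j$ occurs either at time $1$ or in $Q_{j,1}$. So in both models
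\begin{equation}\label{eq:visit}
\bP_\omega(E_j^c)\le2b+2Nb/H\le4/\Lambda.
\end{equation}
Moreover, the law of the sample restricted to $E_j$ does not depend on $\omega_j$, because neither the initial law nor the transitions within $Q_j^c$ do.

\emph{Step 3 (Proof of (a)).} Take $\Lambda=8$. We follow Assouad's method \citep[Chapter~2]{Tsybakov}. Put
\[
\Delta_j(\omega)=\min\Big\{b,\int_{Q_j}|p_\omega-\hat q|\Big\},\qquad\Delta=\sum_j\Delta_j(\omega)\le w.
\]
If $\omega'$ differs from $\omega$ only at $j$, then $\int_{Q_j}|p_\omega-p_{\omega'}|=2b$, so $\Delta_j(\omega)+\Delta_j(\omega')\ge b$ for every $\hat q$. Restricting to $E_j$ and using \eqref{eq:visit} gives $\E_\omega\Delta_j(\omega)+\E_{\omega'}\Delta_j(\omega')\ge b/2$. Summing over $j$ and averaging over $\omega$, we find an $\omega$ with $\E_\omega\Delta\ge Jb/4\ge w/8$. Fix this instance.

Condition on $\hat q$. The variables $\xi_i=\hat\rho(X_i)-1$ are i.i.d.\ and centered. The Marcinkiewicz--Zygmund inequality states that $\E|\sum_i\xi_i|\ge c_1\E(\sum_i\xi_i^2)^{1/2}$ for such variables, with an absolute constant $c_1>0$. By the Cauchy--Schwarz inequality,
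\[
\Big(\sum_i\xi_i^2\Big)^{1/2}\ge\sum_i|\xi_i|\one_A(X_i)\Big(1+\sum_{k\ne i}\one_A(X_k)\Big)^{-1/2}.
\]
Let $y=\int_A|p_\omega-\hat q|\ge\Delta$. Then $\E[|\xi_i|\one_A(X_i)\mid\hat q]=y$ and $\int_A\hat q\le w+y$. Independence and Jensen's inequality give
\[
\E\big[|\I_n(1)-1|\,\big|\,\hat q\big]\ge\frac{c_1y}{\sqrt{1+nw+ny}}\ge\frac{c_1\Delta}{\sqrt{1+2nw}}.
\]
The last step uses monotonicity in $y$ and $\Delta\le w$. Taking expectations proves the bound on the absolute error. For $n\ge1/\eps_N$, \eqref{eq:excess} now yields $\cE(1)\ge n(\E|\I_n(1)-1|)^2\ge c\,\eps_N$. The quantity $\cE(1)$ does not depend on $n$, and $\cE(f)=\cE(1)$ whenever $|f|\equiv1$.

\emph{Step 4 (Proof of (b)).} Fix any $\omega$, let $h'\in(0,1]$ be the bandwidth, and let $\xi$ have density $K$. We first show that the overlap $O=\int_A\min\{p_\omega,\hat q_N\}$ is small. By \eqref{eq:visit}, the visited cubes contribute at most $4w/\Lambda$ to $\E O$. Let $Q(z)$ be the cube containing $z$, with $Q(z)=\emptyset$ for $z\notin A$. By stationarity, the unvisited cubes contribute at most
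\[
\int p_\omega(z)\,\bP\big(z+h'\xi\in A\setminus Q(z)\big)\rd z.
\]
The Gaussian part of $p_\omega$ contributes at most $\int_{|z|\ge R/2}p_0+\bP(|\xi|\ge R/2)$. By the moment assumption, this is $o(R^{d-m})=o(w)$.

The remaining part of $p_\omega$ has mass at most $w$ and is supported in $A$. For $z\in A$, the other cubes are at distance at least $(\Lambda-1)h$. For $\varrho\ge(\Lambda-1)h$, the ball $z+B_\varrho$ meets at most $(4\varrho/(\Lambda h))^d$ cubes. Thus, for every $\varrho>0$, the set $(A\setminus Q(z))\cap(z+B_\varrho)$ has volume at most $(4\varrho/\Lambda)^d$. Taking $\varrho=h'\sqrt\Lambda$, we obtain, uniformly in $h'$,
\[
\frac{\E O}w\le\frac4\Lambda+\|K\|_\infty\Big(\frac4{\sqrt\Lambda}\Big)^d+\bP(|\xi|\ge\sqrt\Lambda)+o(1)\qquad(N\to\infty).
\]
Put $v=64C_0^2$. Choose $\Lambda$, and then $N_0$, so that $\E O\le w/(4v)$ for $N\ge N_0$.

Let $f=\one_A$ and $n=\lceil v/w\rceil$, so that $v\le nw\le2v$. If $\I_n(f)\ge w/2$, then $\sum_i\min\{\hat\rho(X_i),v\}f(X_i)\ge nw/2$, because $v\ge nw/2$. This sum has expectation $n\,\E\int_A\min\{p_\omega,v\hat q_N\}\le nv\,\E O\le nw/4$. By Markov's inequality, $\bP(\I_n(f)\ge w/2)\le1/2$. As $\I(f)=w$, it follows that
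\[
\E|\I_n(f)-\I(f)|\ge w/4.
\]
Finally, $C_0n^{-1/2}\|f\|_{P,2}\le C_0w/\sqrt v=w/8$, and $w=\|f\|_{P,a}\,w^{1-1/a}$ with $w\asymp\eps_N$. This proves (b).
\end{proof}

\end{document}
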